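# Conjugate duality with set relations: The exact dual value in topological vector spaces

Claude

*Autonomous unpublished manuscript*

This paper determines the optimal value of Löhne's conjugate dual problem for set-valued maps into an arbitrary Hausdorff topological vector space $Y$, with a locally convex perturbation space $U$. The formula needs no constraint qualification and covers every choice of the vector $c$ that defines the conjugates. For convex problems with a constraint qualification, it gives strong duality for every $c$ outside the lineality space of the primal value, provided that $Y$ is locally convex or $U$ carries its weak topology. Thus $U=\mathbb R^m$ may be combined with $Y=L^0[0,1]$, whose dual space is trivial. For a Fréchet space $U$ and an F-space $Y$, this alternative is also necessary for strong duality in all such problems. If only problems with a bounded set of feasible perturbations are considered, the theorem holds for all F-spaces $Y$ exactly when the Fréchet space $U$ contains no copy of $\ell_1$.

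Keywords: set-valued optimization; set relations; Fenchel duality; non-locally convex spaces

Mathematics Subject Classification 2020: 90C48; 49N15; 46A16; 52A41

## 1 Introduction

The closed convex subsets of a space $Y$, ordered by $\supseteq$, form a complete lattice. Löhne [15] used this lattice to construct a Fenchel dual for the problem of minimizing $f(x)\oplus g(Ax)$, where $f$ and $g$ are set-valued and $A:X\to U$ is linear. His dual variable is a functional $u^*\in U^*$, and a fixed vector $c\in Y$ turns real numbers into elements of $Y$. His main result [15, Theorem 4.3] concerns convex problems in finite dimensions with $0\in\operatorname{ri}(\operatorname{dom}g-A\operatorname{dom}f)$. Let $K$ be the recession cone of the primal value $P$. He proves that the dual value $D_c$ equals $P$ if $c\in\pm\operatorname{ri}K$, except when $K$ is a proper linear subspace, in which case he takes $c\notin K$.

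Infinite-dimensional duality theorems were subsequently obtained by Hamel [7, 8], Schrage [21], Löhne [16], Heyde and Schrage [11], and Hamel and Löhne [10]; see the survey [9]. These authors use a nonzero functional $y^*\in Y^*$ as a second dual variable, or they work with an interior point $c$ of an ordering cone. The two approaches are compared in [10, Section 6.5]. The conjugate of Nam, Sandine, Thieu and Yen [17] is also defined through $Y^*$. Such methods describe sets by closed half-spaces. They give no information if $Y^*=\{0\}$, as happens for $L^q[0,1]$ with $0\le q<1$ (see [4, 14]). There is a duality theory for $L^0$-valued functions, see Drapeau, Jamneshan and Kupper [6], but it uses the order of $L^0$ and vector-valued dual variables.

The original dual problem of [15] does not involve $Y^*$, although the proof given there does. We keep this problem unchanged and compute $D_c$ for every topological vector space $Y$, every locally convex space $U$ and every $c$. This gives a necessary and sufficient condition for strong duality. For convex problems with a constraint qualification, we obtain $D_c=P$ for all $c$ outside the lineality space of $P$ in three cases:

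- $Y$ is locally convex;
- $U$ carries its weak topology, for instance $U=\mathbb R^m$;
- $U$ is a Fréchet space without a copy of $\ell_1$, and $\operatorname{dom}g-A\operatorname{dom}f$ is bounded.

In these cases no other $c$ works, unless $u^*=0$ alone already gives $P$. This enlarges the set of admissible $c$ even in finite dimensions. In the first case, the new point is this exact range of $c$. The other two cases put no restriction on $Y$, and we know of no earlier duality theorem that covers them.

Section 2 describes the image space. In Section 3 we recover a section of a convex set from its projections without using functionals on $Y$. The compactness argument there is modelled on Dieudonné's theorem on closed sums of convex sets [5]. Section 4 contains the duality theorem. It also contains a variant, with the closure taken after the intersection, that needs none of the three conditions above. In Section 5 we characterize the Fréchet spaces $U$ and F-spaces $Y$ for which the theorem holds, using results of Kalton [13] and Rosenthal [20]. Section 6 treats special cases.

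All spaces are real and Hausdorff. Throughout, $X$ and $Y$ are topological vector spaces, $U$ is locally convex, and $U_w$ is $U$ with its weak topology. An *F-space* is a complete metrizable topological vector space, and a *Fréchet space* is a locally convex F-space. The topology of an F-space is given by a complete F-norm $|\cdot|$, which is subadditive and satisfies $|tz|\le|z|$ for $|t|\le1$. For finite-dimensional convex analysis we follow [19].

## 2 The image space

Let $\hat{\mathcal C}$ be the family of closed convex subsets of $Y$, including $\emptyset$, ordered by $\supseteq$. The operations are

$$B_1\oplus B_2:=\operatorname{cl}(B_1+B_2),\qquad \inf_i B_i=\operatorname{cl}\operatorname{conv}\bigcup_iB_i,\qquad \sup_iB_i=\bigcap_iB_i .$$

By continuity of addition, arbitrary sets $B_1,B_2\subseteq Y$ satisfy

$$\operatorname{cl}\operatorname{conv}B_1\oplus\operatorname{cl}\operatorname{conv}B_2=\operatorname{cl}\operatorname{conv}(B_1+B_2).\tag{1}$$

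A function $f:X\to\hat{\mathcal C}$ is *convex* if its graph is convex. Its domain is $\operatorname{dom}f:=\{x\mid f(x)\ne\emptyset\}$. Its conjugate with respect to $c\in Y$ is

$$f_c^*(x^*):=\operatorname{cl}\operatorname{conv}\bigcup_{x\in X}\big(\langle x^*,x\rangle c-f(x)\big).$$

These are the sets defined in [15]. We omit the orientations attached to them there and write inclusions explicitly.

The *lineality space* of a nonempty closed convex set $H$ in a topological vector space $Z$ is the closed subspace $\operatorname{lin}H:=\{z\mid H+\mathbb Rz=H\}$. We also use the closed convex cone

$$\hat H:=\operatorname{cl}\{(s,sh)\mid s>0,\ h\in H\}\subseteq\mathbb R\times Z .$$

The following standard facts do not require local convexity.

**Lemma 2.1** *Let $H\subseteq Z$ be nonempty, closed and convex.*

(i) *$(1,z)\in\hat H$ if and only if $z\in H$.*

(ii) *If $(0,z)\in\hat H$ and $(0,-z)\in\hat H$, then $z\in\operatorname{lin}H$.*

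(iii) *If $H$ contains a line $h+\mathbb Rz$, then $z\in\operatorname{lin}H$.*

**Proof.** (i) If a net $(s_i,s_ih_i)$ with $h_i\in H$ converges to $(1,z)$, then $h_i\to z$. The converse is clear.

(ii) Let $(s_i,s_ih_i)\to(0,z)$, $h\in H$ and $t>0$. The points $(1-ts_i)h+ts_ih_i$ eventually belong to $H$, and they converge to $h+tz$. The same argument applies to $-z$.

(iii) We have $n^{-1}(1,h\pm nz)\to(0,\pm z)$, so (ii) applies. $\square$

## 3 Recovering a section from projections

For $G\subseteq U\times Y$, $u\in U$ and $W\subseteq Y$, put

$$G(u):=\{y\mid(u,y)\in G\},\qquad G^{-1}(W):=\{u\mid G(u)\cap W\ne\emptyset\},\qquad \operatorname{dom}G:=G^{-1}(Y).$$

We denote by $\overline G$ the closure of $G$ in $U\times Y$, and by $\widetilde G$ its closure in $U_w\times Y$. For $c\in Y$ and $u^*\in U^*$ we consider the projection

$$\pi_{c,u^*}(u,y):=y+\langle u^*,u\rangle c .$$

The first lemma replaces the separation theorem in $Y$, which is not available here.

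**Lemma 3.1** *Let $H\subseteq\mathbb R^k\times Y$ be nonempty, closed and convex. If $(0,c)\notin\operatorname{lin}H$ and $(0,y_0)\notin H$, then there is $b\in\mathbb R^k$ with $y_0\notin\operatorname{cl}\pi_{c,b}(H)$.*

**Proof.** After a translation we may assume $y_0=0$. Define $J:\mathbb R\times\mathbb R^k\times\mathbb R\to\mathbb R\times\mathbb R^k\times Y$ by $J(s,u,r):=(s,u,rc)$, and put

$$C:=J^{-1}(\hat H),\qquad N:=C\cap(-C).$$

Then $C$ is a closed convex cone in $\mathbb R^{k+2}$, and its polar cone $C^\circ$ spans $N^\perp$. By Lemma 2.1,

$$e:=(1,0,0)\notin C,\qquad e':=(0,0,1)\notin N.$$

The first relation and the bipolar theorem show that $\{\ell\in\operatorname{ri}C^\circ\mid\langle\ell,e\rangle>0\}$ is a nonempty open subset of $N^\perp$. By the second relation, $\langle\cdot,e'\rangle$ does not vanish identically on this subset. We can therefore choose

$$\ell=(\alpha,a,\beta)\in\operatorname{ri}C^\circ\quad\text{with}\quad\alpha>0,\ \beta\ne0 .$$

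Set $b:=a/\beta$. Suppose that there is a net $(u_i,y_i)$ in $H$ with $z_i:=y_i+\langle b,u_i\rangle c\to0$. The vectors $w_i:=(1,u_i,-\langle b,u_i\rangle)$ satisfy

$$\langle\ell,w_i\rangle=\alpha,\qquad Jw_i+(0,0,z_i)=(1,u_i,y_i)\in\hat H .$$

Let $w_i'$ be the orthogonal projection of $w_i$ onto $N^\perp$. Since $w_i'-w_i\in N\subseteq C$ and $\ell\in N^\perp$, we still have

$$\langle\ell,w_i'\rangle=\alpha,\qquad Jw_i'+(0,0,z_i)\in\hat H .\tag{2}$$

The numbers $t_i:=1/\|w_i'\|$ are at most $\|\ell\|/\alpha$, so $t_iz_i\to0$. Along a subnet, $t_iw_i'$ converges to a unit vector $w\in N^\perp$. Multiplying (2) by $t_i$ and passing to the limit gives $\langle\ell,w\rangle\ge0$ and $w\in C$.

Since $\ell\in\operatorname{ri}C^\circ$ and $w\in N^\perp$, we have $\ell+\varepsilon w\in C^\circ$ for some $\varepsilon>0$. Hence $0\ge\langle\ell+\varepsilon w,w\rangle\ge\varepsilon$, a contradiction. $\square$

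**Proposition 3.2** *Let $G\subseteq U\times Y$ be nonempty and convex, and let $c\in Y$.*

(i) *For all $u^*\in U^*$ we have $\widetilde G(0)\subseteq\operatorname{cl}\pi_{c,u^*}(G)$.*

(ii) *If $(0,c)\in\operatorname{lin}\widetilde G$, then $\operatorname{cl}\pi_{c,u^*}(G)$ does not depend on $u^*$.*

(iii) *If $(0,c)\notin\operatorname{lin}\widetilde G$, then $\bigcap_{u^*\in U^*}\operatorname{cl}\pi_{c,u^*}(G)=\widetilde G(0)$.*

**Proof.** The map $\pi_{c,u^*}$ is continuous on $U_w\times Y$, so $\operatorname{cl}\pi_{c,u^*}(G)=\operatorname{cl}\pi_{c,u^*}(\widetilde G)$. This gives (i). In the situation of (ii), the map $(u,y)\mapsto(u,y+\langle u^*,u\rangle c)$ sends $\widetilde G$ onto itself. Hence $\pi_{c,u^*}(\widetilde G)=\pi_{c,0}(\widetilde G)$.

For (iii), let $y_0\notin\widetilde G(0)$. Choose $(u_1,y_1)\in\widetilde G$ and $t\in\mathbb R$ with $(u_1,y_1+tc)\notin\widetilde G$. Both $(0,y_0)$ and $(u_1,y_1+tc)$ have basic neighborhoods in $U_w\times Y$ that miss $G$. Collect the finitely many functionals defining these neighborhoods into a continuous linear map $Q:U\to\mathbb R^k$, and put

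$$H:=\operatorname{cl}\{(Qu,y)\mid(u,y)\in G\}.$$

Then neither $(0,y_0)$ nor $(Qu_1,y_1+tc)$ belongs to $H$, whereas $(Qu_1,y_1)\in H$ by continuity. Thus $(0,c)\notin\operatorname{lin}H$. Take $b$ from Lemma 3.1 and set $u^*:=Q^Tb$. Since $\pi_{c,u^*}(G)\subseteq\pi_{c,b}(H)$, we obtain $y_0\notin\operatorname{cl}\pi_{c,u^*}(G)$. $\square$

It remains to compare the two closures. We use the following consequence of the Bourgain–Fremlin–Talagrand theorem [3]; see Kalenda [12] and Barroso, Kalenda and Lin [2, Proposition 4.4].

**(F)** *Let $E$ be a metrizable locally convex space in which every bounded sequence has a weakly Cauchy subsequence. Then each point of the weak closure of a bounded set $B\subseteq E$ is the weak limit of a sequence in $B$.*

A Fréchet space without an isomorphic copy of $\ell_1$ satisfies the hypothesis of (F). This is Rosenthal's theorem [20], in the form given in [2, Proposition 3.2 and Theorem 3.5].

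**Proposition 3.3** *A convex set $G\subseteq U\times Y$ satisfies $\widetilde G=\overline G$ under each of the following conditions:*

(M1) *$Y$ is locally convex.*

(M2) *$U=U_w$, as is the case for $U=\mathbb R^m$ and for any product $U=\mathbb R^I$.*

(M3) *$U$ is a Fréchet space containing no isomorphic copy of $\ell_1$, and $\operatorname{dom}G$ is bounded.*

**Proof.** Under (M1), the closed convex set $\overline G$ is weakly closed in $U\times Y$, hence closed in $U_w\times Y$. Under (M2) the two topologies agree.

Assume (M3). By translation, it suffices to show that $(0,0)\in\widetilde G$ implies $(0,0)\in\overline G$. Let $O\subseteq U$ and $V_0\subseteq Y$ be neighborhoods of zero. Choose balanced neighborhoods $V_n$ of zero with $V_n+V_n\subseteq V_{n-1}$ for $n\ge1$. Each $G^{-1}(V_n)$ has $0$ in its weak closure. Hence $(0,0)$ lies in the weak closure of the bounded set

$$\bigcup_{n\ge1}G^{-1}(V_n)\times\{1/n\}\subseteq U\times\mathbb R .$$

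Apply (F) to $U\times\mathbb R$ and pass to a subsequence. We obtain integers $1\le n_1<n_2<\cdots$ and points $(u_j,y_j)\in G$ with $y_j\in V_{n_j}$ and $u_j\to0$ weakly. By Mazur's theorem, some convex combination $\sum_{j\le m}\lambda_ju_j$ belongs to $O$. Moreover,

$$\sum_{j\le m}\lambda_jy_j\in V_{n_1}+\dots+V_{n_m}\subseteq V_0 .$$

Thus $G$ meets $O\times V_0$. $\square$

## 4 Conjugate duality

Let $f:X\to\hat{\mathcal C}$ and $g:U\to\hat{\mathcal C}$ have nonempty domains, and let $A:X\to U$ be continuous and linear. The primal and dual problems of [15] are

$$P:=\inf_{x\in X}\big(f(x)\oplus g(Ax)\big),\qquad D_c:=\sup_{u^*\in U^*}d_c(u^*),$$

where

$$d_c(u^*):=-\big(f_c^*(A^Tu^*)\oplus g_c^*(-u^*)\big).$$

From now on we put

$$G:=\operatorname{conv}\{(v-Ax,\,y+z)\mid x\in X,\ v\in U,\ y\in f(x),\ z\in g(v)\},\qquad\Delta:=\operatorname{dom}G .$$

By (1),

$$P\subseteq\operatorname{cl}G(0),\qquad d_c(u^*)=\operatorname{cl}\pi_{c,u^*}(G).\tag{3}$$

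If $f$ and $g$ are convex, the convex hull in the definition of $G$ is superfluous. In that case $P=\operatorname{cl}G(0)$ and $\Delta=\operatorname{dom}g-A\operatorname{dom}f$.

We use the following constraint qualification, where $U_0:=\operatorname{span}\Delta$ carries the topology induced by $U$.

**(CQ)** *There is $y_1\in Y$ such that, for every neighborhood $V$ of zero in $Y$, the set $G^{-1}(y_1+V)$ is a neighborhood of zero in $U_0$.*

The next two lemmas adapt known arguments. The first follows [11, Proposition 3.17]. Part (c) of the second is the open mapping argument of Robinson [18] and Ursescu [22], under the condition of Attouch and Brezis [1]. We give the proofs because $Y$ need not be locally convex.

**Lemma 4.1** *If $f$ and $g$ are convex and* (CQ) *holds, then $\overline G(0)=P\ne\emptyset$.*

**Proof.** Condition (CQ) implies $G(0)\ne\emptyset$, and clearly $P\subseteq\overline G(0)$. Let $y_0\in\overline G(0)$, and let $V$ be a balanced neighborhood of zero in $Y$. Choose $t\in(0,1)$ with $t(y_1-y_0)\in V$.

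By (CQ), there is $(u,y)\in G$ with $y\in y_0+V$ and with $u$ so close to zero that $G(-\frac{1-t}tu)$ contains a point $y'\in y_1+V$. By convexity, $(1-t)y+ty'\in G(0)$. This point equals

$$y_0+(1-t)(y-y_0)+t(y'-y_1)+t(y_1-y_0)\in y_0+V+V+V .$$

Since $V$ was arbitrary, $y_0\in\operatorname{cl}G(0)=P$. $\square$

**Lemma 4.2** *For convex $f$ and $g$, each of the following conditions implies* (CQ):

(a) *$U_0$ is finite-dimensional and $0\in\operatorname{ri}\Delta$.*

(b) *There are $x_0\in\operatorname{dom}f$ and $z_0\in Y$ such that $\{v\mid g(v)\cap W\ne\emptyset\}$ is a neighborhood of $Ax_0$ for every neighborhood $W$ of $z_0$.*

(c) *$X$ and $Y$ are F-spaces, $U$ is a Fréchet space, $f$ and $g$ have closed graphs, and $\mathbb R_+\Delta$ is a closed linear subspace.*

**Proof.** (a) Choose $y_1\in G(0)$, a basis $b_1,\dots,b_k$ of $U_0$ with $\pm b_j\in\Delta$, and points $y_j^\pm\in G(\pm b_j)$. Let $u=\sum t_jb_j$ with $\sum|t_j|\le1$. Then $G(u)$ contains $y_1+\sum|t_j|(y_j^{\pm}-y_1)$, where the $j$-th sign is that of $t_j$. This point tends to $y_1$ as $u\to0$.

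(b) Take any $y_1\in f(x_0)+z_0$.

(c) Let $\Gamma$ be the product of the two graphs. It is a closed convex subset of the F-space $X\times Y\times U\times Y$. The map $T(x,y,v,z):=v-Ax$ sends $\Gamma$ onto $\Delta$. Since $\Delta$ is convex and $\mathbb R_+\Delta=U_0$, there is $\gamma_0=(x_0,y_0,v_0,z_0)\in\Gamma$ with $T\gamma_0=0$. Put

$$\Gamma_\varepsilon:=\{\gamma\in\Gamma-\gamma_0\mid|\gamma|\le\varepsilon\},\qquad E_\varepsilon:=\operatorname{cl}T(\Gamma_\varepsilon).$$

It suffices to show that every $T(\Gamma_\varepsilon)$ is a neighborhood of zero in $U_0$. Then (CQ) holds with $y_1=y_0+z_0$.

The set $E_{\varepsilon/2}$ is absorbing in $U_0$. By Baire's theorem it has an interior point $w$ relative to $U_0$, and it contains $-sw$ for some $s>0$. A convex combination of two points of $E_{\varepsilon/2}$ lies in $E_\varepsilon$. Hence $E_\varepsilon$ contains $\frac{s}{1+s}(E_{\varepsilon/2}-w)$, which is a neighborhood of zero in $U_0$.

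Now choose neighborhoods $O_k$ of zero in $U_0$ with $O_k\subseteq E_{2^{-k}\varepsilon}\cap\{u\mid|u|\le1/k\}$. Given $w_1\in O_1$, select inductively $\gamma_k\in\Gamma_{2^{-k}\varepsilon}$ such that $w_{k+1}:=2(w_k-T\gamma_k)\in O_{k+1}$. Then

$$\tfrac12w_1=\sum_{k\le n}2^{-k}T\gamma_k+2^{-n-1}w_{n+1},$$

and the last term tends to zero. The series $\sum2^{-k}\gamma_k$ converges, and its partial sums lie in the closed set $\Gamma_\varepsilon$. Therefore $\frac12O_1\subseteq T(\Gamma_\varepsilon)$. $\square$

To state the main result, put

$$\widetilde P:=\widetilde G(0),\qquad L:=\{c\in Y\mid(0,c)\in\operatorname{lin}\widetilde G\},\qquad R:=\inf_{x\in X}f(x)\oplus\inf_{v\in U}g(v).$$

None of these sets depends on $c$, and $R=d_c(0)$ for every $c$. If $\widetilde P\neq\emptyset$, then $L=\operatorname{lin}\widetilde P$ by Lemma 2.1(iii).

**Theorem 4.3 (Duality theorem)** *Let $X$ and $Y$ be topological vector spaces and let $U$ be locally convex. Let $f:X\to\hat{\mathcal C}$ and $g:U\to\hat{\mathcal C}$ have nonempty domains, let $A:X\to U$ be continuous and linear, and let $c\in Y$.*

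(i) *We have $P\subseteq\widetilde P\subseteq D_c\subseteq R$, and*

$$D_c=\begin{cases}\widetilde P&\text{if }c\notin L,\\ R&\text{if }c\in L.\end{cases}$$

(ii) *Strong duality $D_c=P$ holds if and only if $P=R$, or both $P=\widetilde P$ and $c\notin L$.*

(iii) *Suppose in addition that $f$ and $g$ are convex, that* (CQ) *holds, and that one of* (M1), (M2), (M3) *holds for $G$. Then*

$$D_c=P\quad\Longleftrightarrow\quad c\notin\operatorname{lin}P\ \text{ or }\ P=R .$$

**Proof.** By (3), $P\subseteq\widetilde P$ and $D_c=\bigcap_{u^*}\operatorname{cl}\pi_{c,u^*}(G)\subseteq d_c(0)=R$. The other assertions of (i) are the three parts of Proposition 3.2. Statement (ii) follows from (i).

Under the hypotheses of (iii), Proposition 3.3 and Lemma 4.1 give $\widetilde P=\overline G(0)=P\ne\emptyset$. Consequently $L=\operatorname{lin}P$, and (ii) applies. $\square$

**Remark 4.4** Part (iii), together with Lemma 4.2(a), contains [15, Theorem 4.3]. There $\operatorname{lin}P=K\cap(-K)$. If $K$ is not a subspace and $c\in\pm\operatorname{ri}K$, then $c\notin K\cap(-K)$, since otherwise $0\in\operatorname{ri}K$. The case of a proper subspace $K$ is immediate, and $K=Y$ gives $P=R=Y$. For $K=\mathbb R^p_+$, the earlier theorem requires all coordinates of $c$ to be nonzero and of one sign, whereas Theorem 4.3 admits every $c\ne0$. In general, under the hypotheses of (iii), the admissible vectors form an open dense subset of $Y$.

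**Remark 4.5** The dual objectives of [8, 11, 21] take values of the form

$$\Big\{y\ \Big|\ \langle y^*,y\rangle\le\sup_{(u,z)\in G}\big(\langle u^*,u\rangle+\langle y^*,z\rangle\big)\Big\}.$$

Each of these sets contains $\widetilde P$. Any regularity condition that closes the gap for this dual therefore implies $\widetilde P=P$, and so gives $D_c=P$ for all $c\notin L$. Those papers also prove attainment for each fixed $y^*$, which we do not address.

The weak duality inclusion in [15, Corollary 4.4] is written without closures. If a single closure is taken after the intersection, it becomes an equality without any of the conditions (M1)–(M3).

**Corollary 4.6** *Let $f$ and $g$ be convex, let* (CQ) *hold, and let $c\notin\operatorname{lin}P$. Then*

$$P=\operatorname{cl}\bigcap_{u^*\in U^*}\Big(\bigcup_{x\in X}\big(f(x)-\langle u^*,Ax\rangle c\big)+\bigcup_{v\in U}\big(g(v)+\langle u^*,v\rangle c\big)\Big).$$

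*If $\bigcup_x(f(x)+g(Ax))$ is closed, the closure may be omitted.*

**Proof.** The intersection is $E:=\bigcap_{u^*}\pi_{c,u^*}(G)$, and it contains $G(0)=\bigcup_x(f(x)+g(Ax))$. Both assertions follow once we show $E\subseteq P$.

Let $y_0\notin P$. By Lemma 4.1, the closed convex set

$$H:=\{(u,r)\in U\times\mathbb R\mid(u,y_0+rc)\in\overline G\}$$

does not contain $(0,0)$. If $y_0\in\pi_{c,u^*}(G)$, then $H$ contains a point of the form $(u,-\langle u^*,u\rangle)$. So it suffices to find $u^*$ with $r+\langle u^*,u\rangle\ne0$ for all $(u,r)\in H$.

For $H=\emptyset$, any $u^*$ will do. Otherwise $(0,1)\notin\operatorname{lin}H$, since a line in $\overline G$ with direction $(0,c)$ would give $c\in\operatorname{lin}\overline G(0)=\operatorname{lin}P$ by Lemma 2.1(iii). Moreover $\widetilde H=H$, because the image space is now $\mathbb R$. Proposition 3.2(iii), applied to $H$ and the vector $1\in\mathbb R$, provides $u^*$. $\square$

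## 5 The conditions on the spaces

In this section $U$ is a Fréchet space and $Y$ is an F-space. We call a problem *regular* if $f$ and $g$ are convex with nonempty domains and condition (c) of Lemma 4.2 holds. In finite dimensions, this means closed convex graphs together with Löhne's constraint qualification.

We need the following theorem of Kalton [13]; see also [14, Chapter 4].

**(K)** *If every continuous linear functional on every closed subspace of an F-space $Y$ has a continuous linear extension to $Y$, then $Y$ is locally convex.*

Both constructions below use an elementary observation.

**Lemma 5.1** *Let $b$ be a convex combination of $a_1,\dots,a_m\in U$, and let $u^*\in U^*$. Then $\langle u^*,b-ta_j\rangle=0$ for some $j$ and some $t\in[-1,1]$.*

**Proof.** Choose $j$ maximizing $|\langle u^*,a_j\rangle|$. This number is at least $|\langle u^*,b\rangle|$. $\square$

**Theorem 5.2** *For a Fréchet space $U$ and an F-space $Y$, the following are equivalent:*

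(i) *$Y$ is locally convex or $U=U_w$.*

(ii) *Every regular problem satisfies $D_c=P$ for all $c\notin\operatorname{lin}P$.*

(iii) *Every regular problem satisfies $D_c=P$ for some $c\in Y$.*

*For a Banach space $U$, condition* (i) *says that $Y$ is locally convex or $\dim U<\infty$.*

**Proof.** Theorem 4.3 and Lemma 4.2 show that (i) implies (ii). If $\operatorname{lin}P=Y$, then $P=Y=D_c$ for every $c$. Hence (ii) implies (iii). We now assume that (i) fails and construct a regular problem with $D_c\ne P$ for all $c$.

By (K), there is a continuous linear functional $\varphi$ on a closed subspace of $Y$ that has no continuous linear extension to $Y$. Let $M:=\ker\varphi$, and choose $y_0$ with $\varphi(y_0)=1$. Every $\psi\in Y^*$ that vanishes on $M$ also vanishes at $y_0$, because otherwise $\psi/\psi(y_0)$ would extend $\varphi$.

Put $V_n:=\{y\mid|y|<1/n\}$. The open convex set $M+\operatorname{conv}V_n$ contains $y_0$. If it did not, separating it from $y_0$ would give $\psi\in Y^*$ with $\psi|_M=0$ and $\psi(y_0)>0$. Consequently, there are a partition of $\mathbb N$ into finite sets $I_n$, points $z_j\in V_n$ for $j\in I_n$, and weights $\lambda_j\ge0$ such that

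$$\sum_{j\in I_n}\lambda_j=1,\qquad y_0-\sum_{j\in I_n}\lambda_jz_j\in M\qquad(n\ge1).\tag{4}$$

Since $U\ne U_w$, some continuous seminorm $\nu$ on $U$ has a kernel of infinite codimension. The infinite-dimensional normed space $U/\ker\nu$ contains a biorthogonal sequence. After lifting and scaling it, we have $e_j\in U$ and $e_j^*\in U^*$ with

$$\langle e_i^*,e_j\rangle=\delta_{ij},\qquad|\langle e_j^*,\cdot\rangle|\le\nu .$$

Choose $\varepsilon_j>0$ with $|\varepsilon_jz_j|\le2^{-j}$, and define

$$Su:=\sum_j\varepsilon_j\langle e_j^*,u\rangle z_j .$$

The series converges uniformly on $\{\nu\le1\}$. Thus $S:U\to Y$ is a continuous linear map, and $a_j:=e_j/\varepsilon_j$ satisfies $Sa_j=z_j$.

Take $X=\{0\}$, $A=0$, $f(0)=M$ and $g(v)=\{Sv\}$. This problem is regular, with

$$\Delta=U,\qquad P=M,\qquad G=\{(u,Su+m)\mid u\in U,\ m\in M\}.$$

Let $c\in Y$, $u^*\in U^*$ and $n\ge1$. Put $b_n:=\sum_{j\in I_n}\lambda_ja_j$. By Lemma 5.1, there are $j\in I_n$ and $t\in[-1,1]$ with $\langle u^*,b_n-ta_j\rangle=0$. By (4),

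$$(b_n-ta_j,\ y_0-tz_j)\in G .$$

Hence $y_0-tz_j\in d_c(u^*)$, where $|tz_j|<1/n$. Letting $n\to\infty$ gives $y_0\in d_c(u^*)$. Therefore $y_0\in D_c\setminus P$ for every $c$. $\square$

The set $\Delta$ is unbounded in this construction. For bounded $\Delta$, the dividing line is a different one.

**Theorem 5.3** *Let $U$ be a Fréchet space and let $0\le q<1$. The following are equivalent:*

(i) *$U$ contains no isomorphic copy of $\ell_1$.*

(ii) *For every F-space $Y$, every regular problem with bounded $\Delta$ satisfies $D_c=P$ for all $c\notin\operatorname{lin}P$.*

(iii) *For $Y=L^q[0,1]$, every regular problem with bounded $\Delta$ satisfies $D_c=P$ for some $c\in Y$.*

**Proof.** The implication from (i) to (ii) is Theorem 4.3(iii) with (M3) and Lemma 4.2(c). As before, (ii) implies (iii).

Suppose that $U_1\subseteq U$ is isomorphic to $\ell_1$. Being complete, $U_1$ is closed. Let $B$ be its $\ell_1$-unit ball, and index its unit vectors $a_I$ by the dyadic intervals $I\subseteq[0,1]$. The formula $Sa_I:=\mathbf 1_I/|I|$ defines a bounded operator from $U_1$ to $L^1$, and hence a continuous linear map $S:U_1\to L^q$.

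Take $X=\{0\}$, $A=0$ and $f(0)=\{0\}$. Let $g(v)=\{Sv\}$ for $v\in B$ and $g(v)=\emptyset$ otherwise. This problem is regular, $\Delta=B$ is bounded, and $P=\{0\}$.

Fix $c$ and $u^*$. The average $b_n$ of the vectors $a_I$ with $|I|=2^{-n}$ satisfies $Sb_n=\mathbf 1$. Lemma 5.1 gives an interval $I$ of this length and $t\in[-1,1]$ such that $u^*$ vanishes at $u_n:=\frac12(b_n-ta_I)\in B$. Therefore

$$Su_n=\tfrac12\mathbf 1-\tfrac t2\,2^n\mathbf 1_I\in d_c(u^*).$$

The last term tends to zero in measure. For $0<q<1$ it also tends to zero in $L^q$, because $\int(2^n\mathbf 1_I)^q=2^{n(q-1)}$. Thus $\frac12\mathbf 1\in D_c\setminus P$ for every $c$, and (iii) fails. $\square$

Corollary 4.6 applies to both counterexamples. Their gaps therefore come from closing each dual value before taking the intersection. We do not know whether $L^q$ in Theorem 5.3(iii) can be replaced by an arbitrary F-space that is not locally convex.

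## 6 Some special cases

Let $B_1,B_2$ be nonempty closed convex subsets of any topological vector space $Y$. Take $X=U=\mathbb R$ and let $A$ be the identity. Put $f(x)=\frac{1+x}2B_1\oplus\frac{1-x}2B_2$ for $|x|\le1$ and $g(0)=\{0\}$, and let all other values be empty. Theorem 4.3(iii) gives

$$\tfrac12(B_1\oplus B_2)=\bigcap_{t\in\mathbb R}\operatorname{cl}\operatorname{conv}\big((B_1-tc)\cup(B_2+tc)\big)\qquad\text{for all }c\notin\operatorname{lin}(B_1\oplus B_2).$$

The closed Minkowski sum is thus expressed by the lattice operations and translations along one line.

Next, let $Y=L^0[0,1]$. Let $f:X\to\hat{\mathcal C}$ be convex with $f(x)+L^0_+\subseteq f(x)$ for all $x$, and let $A:X\to\mathbb R^m$ be continuous and linear. Assume that $Ax_0>b$ componentwise for some $x_0\in\operatorname{dom}f$. Then

$$\operatorname{cl}\bigcup_{Ax\ge b}f(x)=\bigcap_{u^*\in\mathbb R^m_+}\operatorname{cl}\bigcup_{x\in X}\big(f(x)+\langle u^*,b-Ax\rangle\mathbf 1\big).\tag{5}$$

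To see this, take $c=\mathbf 1$, and let $g(v)=\{0\}$ for $v\ge b$ and $g(v)=\emptyset$ otherwise. For $u^*\ge0$, the set under the intersection in (5) is $d_c(u^*)$. For every other $u^*$, the set $d_c(u^*)$ contains a translate of $L^0_+-\mathbb R_+\mathbf 1$. This cone contains the dense subspace $L^\infty$, so $d_c(u^*)=L^0$. By the same density argument, $\mathbf 1\in\operatorname{lin}P$ forces $P=L^0=R$. Theorem 4.3(iii) now yields (5). Real Lagrange multipliers therefore suffice, although $L^0$ has no closed half-spaces.

Finally, we allow infinitely many constraints and an unbounded constraint set.

**Proposition 6.1** *Let $U$ be a Banach space without an isomorphic copy of $\ell_1$, and let $Y$ be any topological vector space. Let $f$ be convex with $A\operatorname{dom}f$ bounded. Let $g(v)=\{0\}$ on a convex set $C\subseteq U$ and $g(v)=\emptyset$ elsewhere. If* (CQ) *holds, then $D_c=P$ for all $c\notin\operatorname{lin}P$.*

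**Proof.** By Theorem 4.3(i) and Lemma 4.1, it suffices to prove $\widetilde P\subseteq\overline G(0)$. Let $\|Ax\|\le\rho$ on $\operatorname{dom}f$. Put $C':=\{v\in C\mid\|v\|\le\rho+1\}$, and define $G'\subseteq G$ with $C'$ in place of $C$.

Given $y_0\in\widetilde P$, choose nets $x_i$, $v_i\in C$ and $y_i\in f(x_i)$ with $v_i-Ax_i\to0$ weakly and $y_i\to y_0$. Along a subnet, $Ax_i$ converges weak\* to some $\xi\in U^{**}$ with $\|\xi\|\le\rho$. Then $v_i\to\xi$ weak\* as well.

Every convex weak\* neighborhood $W$ of $\xi$ meets $C'$. Otherwise, separating $C\cap W$ from the ball of radius $\rho+1$ would give $u^*$ of norm one with $u^*\ge\rho+1$ on $C\cap W$. This would imply $\langle\xi,u^*\rangle\ge\rho+1$, which is impossible.

Thus $\xi$ lies in the weak\* closure of $C'$. The points $(v-Ax_i,y_i)$ with $v\in C'$ therefore meet every neighborhood of $(0,y_0)$ in $U_w\times Y$. Since $\operatorname{dom}G'$ is bounded, Proposition 3.3 gives $(0,y_0)\in\overline{G'}\subseteq\overline G$. $\square$
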